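\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Co}{Co}

\title{\bfseries A Short Proof of a Corrected Risk-Aware Contractivity Theorem
for Stochastic Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a corrected form of the main theorem of
Esmaeili, Niknejad and Modares, which uses noisy data to make a convex hull of
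ellipsoids contractive in probability. All the noise is collected into a single
vector that the ellipsoids share, and each contractivity inequality is then
evaluated at one test vector. No S-procedure, separating hyperplane or union bound
is needed. The theorem is false as printed, and three corrections are made:
1) an inequality that is used in the original proof, but is missing from the
statement, is restored, 2) the contraction factor is $\sqrt{\lambda}$ instead of
$\lambda$, and 3) the hull is largest only in the sense of the design objective.
The original confidence constant is kept in the original probability model, which
treats the noise in the data as independent of the learned controller. If the
dependence is taken into account, the same proof works with a constant that grows
linearly in the number of samples. All guarantees concern one time step. Examples
show that the three corrections and the linear growth cannot be dispensed with.
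\end{abstract}

\vspace{1em}
\noindent\textbf{Keywords:} Data-Driven Control, Contractive Sets, Convex Hull of
Ellipsoids, Linear Matrix Inequalities

\section{Introduction}

A reinforcement learning agent can be protected by a backup controller that keeps
the state in a safe set. When the plant is unknown and the noise is Gaussian, this
controller has to be learned from data, and its guarantee can hold only with high
probability. The safe set should also be large, so that the agent is seldom
overruled.

Convex hulls of ellipsoids suit this purpose. Hu and Lin \cite{HL} make such a hull
invariant by mixing the feedback laws of the individual ellipsoids, and Lee and
Kouvaritakis \cite{LK} use ellipsoids that are mapped cyclically into one another.
Esmaeili, Niknejad and Modares \cite{ENM}, who take the hull construction from
Nguyen (reference 32 of their paper), combine it with the data-based closed-loop
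representation of \cite{DT,BDT} and the minimum-variance design of \cite{M}. Their
central result, \cite[Theorem~4]{ENM}, gives linear matrix inequalities (LMIs) that
are meant to make the hull contractive in probability without any measurement of
the noise.

To our knowledge, the only argument available for this theorem is the original one.
It builds a confidence ellipsoid for each component of the state, applies the
S-procedure, minimizes a quadratic function explicitly, and reaches the LMIs through
a chain of Schur complements and relaxations. It also identifies the guarantee for
the hull with the guarantees for its $n_v$ ellipsoids. That step needs a reason,
since $n_v$ events of probability $1-\delta$ may hold together with probability only
$1-n_v\delta$.

The statement needs attention as well. As printed it is false, so it cannot be
proved word for word. One constraint is missing, the contraction factor is
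misidentified, and the hull need not be the largest contractive set. Moreover, the
probabilities in \cite{ENM} are computed as if the learned controller did not depend
on the noise in the data. Zeng, Bako and Ozay \cite{ZBO} showed that this dependence
can defeat related programs for the linear quadratic regulator. A known remedy is to
bound the realized noise by a concentration inequality; see, for example,
\cite{MCM}.

In this paper, we prove the corrected theorem in three short steps. The next state
is written as a convex combination of $n_v$ points, all driven by \emph{one} noise
vector $z$. Each LMI, evaluated at one vector, places one of these points in a scaled
ellipsoid whenever $\|z\|$ is below a threshold. A single tail bound then finishes
the proof, with the constant of \cite{ENM} in the probability model of \cite{ENM},
and with a larger constant when the dependence on the data is respected. Reading an
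LMI as a quadratic bound on the next state is standard \cite{BEFB}, and so is passing
from a confidence region of the noise to a probabilistic guarantee \cite{HCWZ}. What
we add is the shared noise vector, which lets these two devices act on the whole hull
at once. No result of \cite{ENM} is used. Counterexamples that justify each change to
the statement are given at the end.

\section{Notations and Preliminaries}

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and the
Frobenius norm is written $\|\cdot\|_F$. The symbol $\Co$ stands for the convex hull,
and $(*)$ for a block that is determined by symmetry. For $P\succ0$, let
$\cE(P)=\{x: x^TP^{-1}x\le1\}$. Observe that
\begin{equation}\label{eq.level}
\{x: x^TP^{-1}x\le\lambda\}=\sqrt{\lambda}\,\cE(P).
\end{equation}
For a risk level $\delta\in(0,1)$, put $\ell=\log(1/\delta)$ and
\[
\delta_n=n+2\sqrt{n\ell}+2\ell,\qquad
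\delta_{n,N}=\big(\sqrt n+\sqrt{N+1}+\sqrt{2\ell}\,\big)^2 .
\]
The first of these is the constant of \cite{ENM}. We recall the Schur complement and
two Gaussian tail bounds.

\begin{lemma}\label{lem.schur}
Let $P\succ0$ and $D=D^T$. Then
$\left[\begin{smallmatrix}P&L\\ L^T&D\end{smallmatrix}\right]\succeq0$ if and only if
$(L\xi)^TP^{-1}(L\xi)\le\xi^TD\xi$ for all $\xi$.
\end{lemma}

\begin{proof}
The form $a^TPa+2a^TL\xi+\xi^TD\xi$ is smallest at $a=-P^{-1}L\xi$.
\end{proof}

\begin{lemma}\label{lem.tail}
\textup{(i) \cite[Lemma~1]{LM}} If $\omega\sim\mathcal N(0,I_n)$, then
$\Prob[\|\omega\|^2\le\delta_n]\ge1-\delta$.

\noindent\textup{(ii) \cite[Theorem~II.13]{DS}} If $Z\in\R^{n\times(N+1)}$ has
independent $\mathcal N(0,1)$ entries, then
$\Prob[\|Z\|^2\le\delta_{n,N}]\ge1-\delta$.
\end{lemma}

Part (i) is the chi-square bound on which \cite{ENM} also relies. Part (ii) is needed
only for the extension in Theorem~\ref{thm.main}(b).

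\section{Problem Formulation}

The plant is
\begin{equation}\label{eq.plant}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
\end{equation}
with $A$ and $B$ unknown. An experiment of length $N$ produces
\[
U_0=[u(0),\dots,u(N-1)],\quad X_0=[x(0),\dots,x(N-1)],\quad X_1=[x(1),\dots,x(N)].
\]
These satisfy $X_1=AX_0+BU_0+W_0$, where $W_0=[w(0),\dots,w(N-1)]$ is not measured.
From now on, $t$ is a time after the experiment.

\begin{assumption}\label{as.noise}
The noise vectors are independent with law $\mathcal N(0,\Sigma)$, where
$\Sigma\succeq0$. We may thus write $[w(t),W_0]=\Sigma^{1/2}Z$, where
$Z\in\R^{n\times(N+1)}$ has independent $\mathcal N(0,1)$ entries.
\end{assumption}

\begin{assumption}\label{as.set}
The admissible set is $\cS=\{x:F_lx\le g_l,\ l=1,\dots,q\}$, with all $g_l>0$.
\end{assumption}

In \cite{ENM} it is also assumed that $\Sigma$ is diagonal, $\cS$ is bounded, $(A,B)$
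is stabilizable, $N\ge n+1$, and $X_0$ has full row rank. The last condition follows
from the constraints below, and the others are not needed.

A design consists of matrices $P_j\succ0$ and $G_j\in\R^{N\times n}$ with $X_0G_j=I$,
for $j=1,\dots,n_v$. Indices are read modulo $n_v$. The design determines the
ellipsoids $\cE_j=\cE(P_j)$, their hull $\cS_c=\Co(\cE_1,\dots,\cE_{n_v})$, and the
gains $K_j=U_0G_j$. At a state $x(t)\in\cS_c$, the controller picks any decomposition
\begin{equation}\label{eq.decomp}
x(t)=\sum_j\alpha_jv_j,\qquad v_j\in\cE_j,\quad\alpha_j\ge0,\quad\sum_j\alpha_j=1,
\end{equation}
and applies
\begin{equation}\label{eq.control}
u(t)=\sum_j\alpha_jK_jv_j .
\end{equation}
This covers the piecewise controller of \cite[Section~7]{ENM}, which decomposes
$x(t)$ over the vertices of a cell. Indeed, the vertex $0$ can be assigned to any
ellipsoid, and vertices assigned to the same ellipsoid can be merged by convexity.

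Put $\theta=\sum_j\alpha_jG_jv_j$. Then $x(t)=X_0\theta$ and $u(t)=U_0\theta$, so
\begin{equation}\label{eq.loop}
x(t+1)=(X_1-W_0)\theta+w(t)
=X_1\theta+\Sigma^{1/2}Z\begin{bmatrix}1\\-\theta\end{bmatrix}.
\end{equation}
There are two ways to attach probabilities to this identity.

\begin{definition}
\textup{(\textbf{Probability models})} In the \emph{fixed-data model}, the matrices
$U_0,X_0,X_1$, the design, the state and its decomposition are held fixed, and
$x(t+1)$ is given by \eqref{eq.loop} with $Z$ standard Gaussian. In the
\emph{fixed-plant model}, the pair $(A,B)$ is held fixed, the data are generated by
\eqref{eq.plant}, and the design may depend on the data, hence on $Z$.
\end{definition}

The calculation in \cite[Lemma~3]{ENM}, on which Theorem~4 of that paper rests, is
carried out in the fixed-data model.

\begin{definition}
\textup{(\textbf{Contractive set in probability, CSiP})} A set $\mathcal C$ is CSiP
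with factor $r\in(0,1]$ and risk level $\delta$ if
$\Prob[x(t+1)\in r\mathcal C]\ge1-\delta$ for every $x(t)\in\mathcal C$.
\end{definition}

\begin{problem}\label{prob}
\textup{(\textbf{Data-based certificate})} Given nonzero directions
$d_1,\dots,d_{n_v}$, certify from $X_0$, $X_1$ and $\Sigma$ that $\cS_c$ is a CSiP
subset of $\cS$, while making the reaches $\rho_j=\max\{\mu:\mu d_j\in\cE_j\}$ large.
\end{problem}

\section{Probabilistic Safety of the Convex Hull: Data-based Approach}

This section solves Problem~\ref{prob}. The first subsection contains the theorem and
its complete proof. The second is a supplement on the size of the hull.

\subsection{Probabilistic Perspective}

The program of \cite[Theorem~4]{ENM} is \eqref{eq.obj}--\eqref{eq.zeta} below with
$\kappa=\delta_n$, except that we omit the condition $Y_j\succeq0$, which has no
meaning for a rectangular matrix. The restored constraint is \eqref{eq.missing}.

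\begin{theorem}\label{thm.main}
Let Assumptions~\ref{as.noise} and~\ref{as.set} hold, and let $\lambda\in(0,1]$,
$\kappa>0$ and $\tau_1,\dots,\tau_{n_v}\in\R$. Consider the following program in
$P_j\succ0$, $Y_j\in\R^{N\times n}$, $H_j\succeq0$ and $\mu_j,\eta_j,\zeta_j>0$, with
constraints imposed for all $j$ and $l$:
\begin{align}
&\max\ \sum_{j=1}^{n_v}(\mu_j-\eta_j-\zeta_j)\label{eq.obj}\\
&\mathrm{s.t.}\nonumber\\
&\begin{bmatrix}
P_{j+1}&X_1Y_j&\eta_j\Sigma^{1/2}\\
(*)&(\lambda-\tau_j)P_j&0\\
(*)&(*)&\frac{\tau_j}{\kappa}I
\end{bmatrix}\succeq0,\label{eq.lmi}\\
&\begin{bmatrix}P_j&P_jF_l^T\\(*)&g_l^2\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}1&\mu_jd_j^T\\(*)&P_j\end{bmatrix}\succeq0,\label{eq.geom}\\
&X_0Y_j=P_j,\qquad
\begin{bmatrix}H_j&Y_j\\(*)&P_j\end{bmatrix}\succeq0,\label{eq.H}\\
&\begin{bmatrix}\zeta_j+1&\eta_j\\(*)&1\end{bmatrix}\succeq0,\qquad
\Tr(H_j)\le\zeta_j,\label{eq.zeta}\\
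&1+\Tr(H_j)\le\eta_j^2.\label{eq.missing}
\end{align}
To a feasible point associate $G_j=Y_jP_j^{-1}$, the gains $K_j=U_0Y_jP_j^{-1}$ and
the controller \eqref{eq.control}.
\begin{enumerate}
\item[\textup{(a)}] In the fixed-data model, if $\kappa\ge\delta_n$, then for every
feasible point $\cS_c$ is CSiP with factor $\sqrt\lambda$ and risk level $\delta$.
\item[\textup{(b)}] In the fixed-plant model, if $\kappa\ge\delta_{n,N}$, then with
probability at least $1-\delta$ over $(W_0,w(t))$, one has
$x(t+1)\in\sqrt\lambda\,\cS_c$ simultaneously for all feasible points, all
$x(t)\in\cS_c$ and all decompositions \eqref{eq.decomp}.
\item[\textup{(c)}] Every feasible point has $\cS_c\subseteq\cS$. A maximizer has the
largest total reach $\sum_j\rho_j$ among the feasible points whose penalty
$\sum_j(\eta_j+\zeta_j)$ does not exceed its own.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: one noise vector.} By \eqref{eq.H}, $G_jP_jG_j^T\preceq H_j$. Since
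$\|P_j^{-1/2}v_j\|\le1$, constraint \eqref{eq.missing} gives
\[
1+\|G_jv_j\|^2\le1+\|G_jP_j^{1/2}\|_F^2\le1+\Tr(H_j)\le\eta_j^2 .
\]
By the triangle inequality, the vector
\[
c=\frac{1}{\sum_j\alpha_j\eta_j}\,\sum_j\alpha_j
\begin{bmatrix}1\\-G_jv_j\end{bmatrix}
\]
therefore has $\|c\|\le1$. With $z=Zc$, equation \eqref{eq.loop} becomes
\begin{equation}\label{eq.share}
x(t+1)=\sum_j\alpha_jy_j,\qquad y_j=X_1G_jv_j+\eta_j\Sigma^{1/2}z .
\end{equation}

\emph{Step 2: one test vector.} Apply Lemma~\ref{lem.schur} to \eqref{eq.lmi} with
$L=[X_1Y_j,\ \eta_j\Sigma^{1/2}]$ and $\xi=(P_j^{-1}v_j,\,z)$. As $L\xi=y_j$,
\begin{equation}\label{eq.key}
y_j^TP_{j+1}^{-1}y_j\le(\lambda-\tau_j)\,v_j^TP_j^{-1}v_j
+\tau_j\,\frac{\|z\|^2}{\kappa}.
\end{equation}
The diagonal blocks of \eqref{eq.lmi} force $0\le\tau_j\le\lambda$. If
$\|z\|^2\le\kappa$, the right-hand side is thus at most $\lambda$, and
$y_j\in\sqrt\lambda\,\cE_{j+1}$ for every $j$. By \eqref{eq.share},
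\[
\|z\|^2\le\kappa\quad\Longrightarrow\quad x(t+1)\in\sqrt\lambda\,\cS_c .
\]

\emph{Step 3: one tail bound.} In the fixed-data model $c$ is deterministic, so
$z\sim\mathcal N(0,\|c\|^2I_n)$, and Lemma~\ref{lem.tail}(i) gives (a). However $c$ is
chosen, $\|z\|\le\|Z\|$, and Lemma~\ref{lem.tail}(ii) gives (b).

For (c), recall that the maximum of $F_lx$ on $\cE_j$ is $(F_lP_jF_l^T)^{1/2}$. By
Lemma~\ref{lem.schur}, the constraints \eqref{eq.geom} thus say exactly that
$\cE_j\subseteq\cS$ and $\mu_j\le\rho_j$. The first gives $\cS_c\subseteq\cS$ by
convexity. Since $\mu_j$ occurs in no other constraint, it can always be raised to
$\rho_j$. Hence the program maximizes the total reach minus the penalty.
\end{proof}

\begin{remark}
The proof in \cite{ENM} requires \eqref{eq.missing} too, but at its end replaces it
by \eqref{eq.zeta}, which bounds $\eta_j$ from above instead of from below. That
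proof also has the level set \eqref{eq.level} as its target, and treats it as
$\lambda\cE(P)$. To obtain the factor $\lambda$, solve the program with $\lambda^2$
in place of $\lambda$.
\end{remark}

\begin{remark}
The corrected constraints remain tractable. For fixed $\tau_j>0$, condition
\eqref{eq.lmi} is equivalent to
\[
\begin{bmatrix}P_{j+1}-\frac{\kappa\eta_j^2}{\tau_j}\Sigma&X_1Y_j\\
(*)&(\lambda-\tau_j)P_j\end{bmatrix}\succeq0,
\]
and the first condition in \eqref{eq.zeta} reads $\eta_j^2\le1+\zeta_j$. All
constraints are therefore LMIs once $\eta_j^2$ is taken as the variable. Penalizing
$\eta_j^2$ instead of $\eta_j$ yields a semidefinite program, to which (a) and (b)
still apply, since they use feasibility alone.
\end{remark}

\subsection{Size of the Safe Set}

The comparison in Theorem~\ref{thm.main}(c) can be made without reference to the
LMIs. For a design, put $s_j=\Tr(G_jP_jG_j^T)>0$. Call the design \emph{cyclically
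safe} if, for all $j$, one has $\cE_j\subseteq\cS$ and
\begin{equation}\label{eq.cyclic}
X_1G_jv+\sqrt{1+s_j}\;\Sigma^{1/2}z\in\sqrt\lambda\,\cE_{j+1}
\quad\text{whenever } v\in\cE_j,\ \|z\|^2\le\kappa .
\end{equation}
For $\kappa=\delta_n$, this is the inclusion of confidence ellipsoids that \cite{ENM}
sets out to enforce. We use Yuan's lemma \cite{Y}: if two real quadratic forms on
$\R^k$ satisfy $\max\{Q_0,Q_1\}\ge0$ everywhere, then $(1-\beta)Q_0+\beta Q_1\ge0$
everywhere for some $\beta\in[0,1]$.

\begin{proposition}\label{prop.size}
A design is cyclically safe if and only if it comes from a point that satisfies
\eqref{eq.lmi}--\eqref{eq.missing} for some $\tau_1,\dots,\tau_{n_v}$. If the $\tau_j$
are optimized as well, then every maximizer of \eqref{eq.obj} maximizes
$\sum_j(\rho_j-\sqrt{1+s_j}-s_j)$ over all cyclically safe designs with $n_v$
ellipsoids.
\end{proposition}

\begin{proof}
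A feasible point satisfies
\begin{equation}\label{eq.three}
\mu_j\le\rho_j,\qquad\eta_j\ge\sqrt{1+s_j},\qquad\zeta_j\ge s_j .
\end{equation}
Inequality \eqref{eq.key} is valid for all vectors $v_j$ and $z$. Using it with
$z\sqrt{1+s_j}/\eta_j$ in place of $z$ gives \eqref{eq.cyclic}.

Conversely, given a cyclically safe design, set $Y_j=G_jP_j$ and $H_j=G_jP_jG_j^T$,
and take equality in \eqref{eq.three}. Then \eqref{eq.geom}--\eqref{eq.missing} hold.
For arbitrary $v$ and $z$, let $y=X_1G_jv+\eta_j\Sigma^{1/2}z$. By homogeneity,
\eqref{eq.cyclic} gives
\[
y^TP_{j+1}^{-1}y\le\lambda\max\{v^TP_j^{-1}v,\ \|z\|^2/\kappa\}.
\]
Yuan's lemma turns this into \eqref{eq.key} with $\tau_j=\lambda\beta$, which is
\eqref{eq.lmi} by Lemma~\ref{lem.schur}. The last assertion follows because
\eqref{eq.three} always holds and can be attained with equality.
\end{proof}

\section{Counterexamples}

Three examples show why Theorem~\ref{thm.main} differs from the printed statement.
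Each satisfies the standing assumptions of \cite[Theorem~4]{ENM}. Throughout,
$\lambda=1/4$, $\tau_j=1/8$, $\delta=0.1$, $B=0$ and $U_0=0$. The matrix $A$ is stable
and $n_v$ is arbitrary. To exhibit feasible points we take the same
$(P,G,\eta)$ for all $j$, with $H=GPG^T$, $\zeta=\Tr(H)$ and $\mu_j=\rho_j$. Then
\eqref{eq.lmi} reads
\begin{equation}\label{eq.ex}
P\succeq8\,(X_1G)P(X_1G)^T+8\kappa\eta^2\Sigma .
\end{equation}
In each example the claim in question fails at every feasible point, so optimizing
does not help.

\subsection{The Missing Constraint}

Let $n=1$, $A=0$, $\Sigma=1$, $\cS=[-1,1]$, $N=2$ and $x(0)=1$. The rows $X_0$ and
$X_1$ are almost surely linearly independent, so some $G$ has $X_0G=1$ and $X_1G=0$.
If \eqref{eq.missing} is omitted, then $P=1$ is feasible with any sufficiently small
$\eta>0$. In either model, however, $x(t+1)$ contains an independent
$\mathcal N(0,1)$ summand, and so
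\[
\Prob[x(t+1)\in\cS]\le\frac{2}{\sqrt{2\pi}}<0.8<1-\delta .
\]
Thus the printed program is feasible, although no nonempty subset of $\cS$ is CSiP at
this risk level, with any factor.

\subsection{The Factor and the Word ``Largest''}

Let $n=2$, $\cS=[-1,1]^2$, $\Sigma=\sigma^2I$ and
$A=a\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ with
$a\in\{1/3,1/5\}$. Work in the fixed-data model with $N=3$ and the data
$x(k)=A^k[1,0]^T$; for $\sigma=0$ this is also the fixed-plant model. Every right
inverse $G$ of $X_0$ has $X_1G=A$, so $x(t+1)$ is $Ax(t)$ plus a centered Gaussian
vector. Fix one such $G$. Since $8a^2<1$, condition \eqref{eq.ex} holds with $P=I$ and
$\eta^2=1+\Tr(GG^T)$ for all small $\sigma\ge0$. The corrected program is therefore
feasible.

Let $a=1/3$, and let $x(t)$ be a point of $\cS_c$ of maximal norm $R$. The mean of
$x(t+1)$ has norm $R/3$, while $\lambda\cS_c$ lies in the ball of radius $R/4$. By
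the symmetry of the noise, $\Prob[x(t+1)\in\lambda\cS_c]\le1/2$. Hence $\sqrt\lambda$
cannot be replaced by $\lambda$.

Let $a=1/5$. Then $A\cS=\frac15\cS$ lies in the interior of $\lambda\cS$. For small
$\sigma$, the whole square is thus CSiP with factor $\lambda$ under the zero input,
represented by $\theta=Gx(t)$. Yet $\cS_c\ne\cS$. A corner is an extreme point of
$\cS$, so it could lie in $\cS_c$ only by lying in some $\cE_j$, and a nondegenerate
ellipse inside the square contains no corner. Hence $\cS_c$ is not the largest CSiP
subset of $\cS$.

\subsection{Dependence on the Data}

This example uses the mechanism found in \cite{ZBO}: the design can fit the noise.
In the fixed-plant model, let $n=1$, $A=3/4$, $\Sigma=1$, $x(0)=1$ and
$\cS=[-4\sqrt\kappa,4\sqrt\kappa]$. Let $\Phi$ be the matrix with rows $X_0$ and
$X_1$. The ergodic theorem for the stable autoregression \eqref{eq.plant} gives,
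almost surely,
\[
\frac1N\Phi\Phi^T\longrightarrow\frac{1}{1-A^2}\begin{bmatrix}1&A\\A&1\end{bmatrix}
=\begin{bmatrix}1&-A\\-A&1\end{bmatrix}^{-1}.
\]
The least-norm solution of $X_0G=1$, $X_1G=0$ has
$\|G\|^2=[(\Phi\Phi^T)^{-1}]_{11}$, so $N\|G\|^2\to1$. With $P=16\kappa$ and
$\eta^2=1+P\|G\|^2$, condition \eqref{eq.ex} becomes $16\kappa\|G\|^2\le1$. Almost
surely, then, the corrected program is feasible for all large $N$ and all
$\kappa\le N/17$.

Any feasible point gives an interval $\cS_c=[-R,R]$. From $x(t)=R$, the next state
$3R/4+w(t)$ exceeds $\sqrt\lambda R=R/2$ with probability greater than $1/2$.
Consequently, the constant $\delta_{n,N}$ in Theorem~\ref{thm.main}(b), which is of
order $N$, cannot be replaced by $\delta_n$ or by any constant of order $o(N)$.

\section{Conclusion}

After correction, the risk-aware contractivity theorem of \cite{ENM} follows from the
triangle inequality, one evaluation of each contractivity LMI and one Gaussian tail
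bound. Because the ellipsoids share a single noise vector, the one-step risk does not
depend on their number. The original constant is valid in the fixed-data model, while
a constant of order $N$ is sufficient, and in general necessary, in the fixed-plant
model.

Safety over many steps and the interpolation with a learning agent have not been
treated here. It would also be useful to determine which restrictions on the matrices
$G_j$ remove the growth in $N$ while requiring only that $X_0$ have full row rank.

\begin{thebibliography}{99}

\bibitem{HL} T.~Hu and Z.~Lin, ``Composite quadratic Lyapunov functions for
constrained control systems,'' \emph{IEEE Transactions on Automatic Control},
vol.~48, no.~3, pp.~440--450, 2003.

\bibitem{LK} Y.~I. Lee and B.~Kouvaritakis, ``Constrained robust model predictive
control based on periodic invariance,'' \emph{Automatica}, vol.~42, no.~12,
pp.~2175--2181, 2006.

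\bibitem{ENM} B.~Esmaeili, N.~Niknejad, and H.~Modares, ``Risk-aware safe
reinforcement learning for control of stochastic linear systems,''
arXiv:2505.09734, 2025.

\bibitem{DT} C.~De Persis and P.~Tesi, ``Formulas for data-driven control:
Stabilization, optimality, and robustness,'' \emph{IEEE Transactions on Automatic
Control}, vol.~65, no.~3, pp.~909--924, 2020.

\bibitem{BDT} A.~Bisoffi, C.~De Persis, and P.~Tesi, ``Data-based guarantees of set
invariance properties,'' \emph{IFAC-PapersOnLine}, vol.~53, no.~2, 2020.

\bibitem{M} H.~Modares, ``Minimum-variance and low-complexity data-driven
probabilistic safe control design,'' \emph{IEEE Control Systems Letters}, vol.~7,
2023.

\bibitem{ZBO} X.~Zeng, L.~Bako, and N.~Ozay, ``Noise sensitivity of the semidefinite
programs for direct data-driven LQR,'' arXiv:2412.19705.

\bibitem{MCM} A.~Modares, T.~Charalambous, and H.~Modares, ``Data-driven stochastic
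LQR control with probabilistic guarantees and uncertainty refinement,''
arXiv:2611.05533, 2026.

\bibitem{BEFB} S.~Boyd, L.~El Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear
Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{HCWZ} L.~Hewing, A.~Carron, K.~P. Wabersich, and M.~N. Zeilinger, ``On a
correspondence between probabilistic and robust invariant sets for linear systems,''
in \emph{Proceedings of the European Control Conference}, 2018.

\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic
functional by model selection,'' \emph{Annals of Statistics}, vol.~28, no.~5,
pp.~1302--1338, 2000.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random
matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces},
vol.~I, pp.~317--366. North-Holland, 2001.

\bibitem{Y} Y.~Yuan, ``On a subproblem of trust region algorithms for constrained
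optimization,'' \emph{Mathematical Programming}, vol.~47, pp.~53--63, 1990.

\end{thebibliography}

\end{document}
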